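# Layers Nobody Uploads: Exact Jamming and Overlap Laws for Greedy Layer Pruning in Federated ReLU Networks at Initialization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the FLEAT framework, each client withholds its lowest-scoring layer updates, never two adjacent ones. We ask how much this rule can prune and how often all clients withhold the same layer. We answer both questions for fully connected, bias-free ReLU networks at Gaussian initialization, with width $n$, depth $L\to\infty$, $L=o(n)$, and fixed numbers of clients and samples. If $L\gg\sqrt n$, the rule jams after removing $4/9$ of the layers, whatever the labels and loss. When $K$ clients prune up to this limit, a fraction of at least $4/(K+2)^2$ of the layers is uploaded by nobody. Independent masks would give $(4/9)^K$. The bound is attained by disjoint batches with balanced residuals, for which we find the full distribution of the number of contributors. We also determine the joint law of the masks in the critical window $L\asymp\sqrt n$, where the jamming ratio moves between $4/9$ and $1/2$. The main tool is a matrix central limit theorem for the difference between the gradient energies of adjacent layers.**

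***Index Terms*—Federated Learning (FL), Layer-wise Pruning, Greedy Independent Sets, Random Neural Networks**

## I. Introduction

Federated learning (FL) trains a shared model on data that stay with the clients [2]. Uploads are costly on edge devices, and omitting whole layers is a simple way to shorten them. In FLEAT, due to Dogani et al. [1], a client ranks its layers by squared gradient norm and withholds the lowest ones until it meets a target ratio. It skips any layer next to one already withheld. The server averages each layer over the clients that sent it, and leaves a layer unchanged if nobody did.

**Challenges:** The adjacency rule can stop the scan before the target is met. Clients can also withhold the same layer, an event that [1] regards as rare and as a sign that the layer is unimportant. Both effects depend on comparisons between *adjacent* layers. In a deep, wide network, adjacent scores agree to leading order, so their deterministic limits need not decide these comparisons.

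**Our Proposal:** We treat the masks as random sets generated by the initialization that all clients share, and compute their joint law.

**Our Contribution.** We split the difference between adjacent scores into a drift of order $1/L$ and two fluctuations of order $1/\sqrt n$. The fluctuations have equal variance. One comes from the forward pass and is *the same for all clients*. Consequently, even clients with unrelated data compare adjacent layers using variables whose correlation is at least $1/2$.

**Our findings.** The following limits hold for the ReLU networks of Section III at initialization, with fixed numbers of clients and samples, $L\to\infty$ and $L=o(n)$.

- *Jamming.* For $L\gg\sqrt n$, the attainable pruning ratio is $4/9$, below the cap $p^{\max}=0.5$ used in [1]. An explicit integral gives the ratio when $L\asymp\sqrt n$.
- *Overlap.* For $L\gg\sqrt n$ and targets above $4/9$, a fraction of at least $4/(K+2)^2$ of the layers has no contributor. Disjoint balanced batches attain the bound, and the lost layers are then of exactly average importance.
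- *A remedy.* Assigning even layers to some clients and odd layers to the others reaches ratio $1/2$ and leaves no layer without a contributor. It is also asymptotically optimal in retained gradient energy among non-adjacent masks of the same size.

## II. Related Work

**Layer-wise pruning.** The homogeneous scheme of FedLP [3] drops layers independently at random, so the chance that all clients drop a given layer is exponentially small in $K$. FLEAT [1] uses scores and the adjacency rule. A similar greedy rule appears in depth pruning of transformers [4]. Studies of pruning at initialization [5], [6] explain how weight-level scores can empty a layer of a single model.

**Greedy independent sets.** With independent, identically distributed (i.i.d.) priorities, greedy selection on a long path has density $(1-e^{-2})/2\approx0.432$, a constant going back to Flory [7]. We borrow the description by parities of monotone runs from this literature [8], as well as the passage from local limits to densities [9]. Our priorities are strongly dependent, both across layers and across clients.

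**Gradients of deep random networks.** The ReLU angle map is due to Cho and Saul [10]. The decay of angles like $3\pi/l$, and the resulting cubic backward correlation, are known from work on the neural tangent kernel [11], [12]. Jakub and Nica [13] study finite-width corrections to the angles. We claim no novelty for this first-order picture and rederive the version that we need. Hanin and Nica [14] and Seleznova and Kutyniok [15] study moments of the kernel when depth and width grow together. The latter is closest to our Theorem 1, since it uses moments of adjacent-layer norm ratios for one input. Our Gaussian conditioning follows [16], [17].

**Positioning and key distinctions.** These moment and concentration results do not determine the order of adjacent scores. We obtain the joint limit law of their differences, simultaneously for all mini-batches drawn from a fixed sample. To our knowledge, the jamming ratio and the overlap of the resulting masks have not been determined before.

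## III. System Model

### A. Entities, Data, and Notation

The clients together hold inputs $x_1,\dots,x_N\in\mathbb R^d$. With $\sigma(z)=\max(z,0)$, the network computes

$$h_0^i=x_i,\qquad h_l^i=\sigma(W_lh_{l-1}^i)\in\mathbb R^n\quad(1\le l<L),\qquad f(x_i)=W_Lh^i_{L-1}\in\mathbb R^C .$$

Let $D_l^i$ be the diagonal 0/1 matrix marking the positive entries of $h_l^i$. For a sample–output pair $a=(i,c)$, backpropagation starts from the $c$-th basis vector $\delta_L^a$ and sets $\delta_l^a=D_l^iW_{l+1}^\top\delta_{l+1}^a$.

The *residual* $r_k\in\mathbb R^{NC}$ of client $k$ has blocks $r_{k,i}=\partial\mathcal L_k/\partial f(x_i)$, where $\mathcal L_k$ is its mini-batch loss. These blocks vanish outside its batch. The squared gradient norm, or *energy*, of layer $l$ is

$$E_k(l)=r_k^\top\Theta_l\,r_k,\qquad \Theta_l^{aa'}=\langle h^i_{l-1},h^j_{l-1}\rangle\,\langle\delta_l^a,\delta_l^{a'}\rangle ,$$

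where throughout $a=(i,c)$ and $a'=(j,c')$. The importance score is $IS_k(l)=E_k(l)/\sum_mE_k(m)$. As in Algorithm 3 of [1], it is evaluated at the broadcast model.

Scores do not depend on the scale of $r_k$, so we take $\|r_k\|=1$. Put

$$m_k=\sum_i r_{k,i}\in\mathbb R^C,\qquad \kappa_k=\|m_k\|^2\in[0,N].$$

We call a client *balanced* if $\kappa_k\to0$ in probability.

### B. Mask Generation

We use Algorithm 1 of [1] with one stage and no skip connections. Layers $1$ and $L$ are protected. The others are scanned in increasing order of score, with ties broken arbitrarily. A layer is selected unless a neighbor was selected earlier.

Let $J_k$ be the set selected by a complete scan. All interior layers have the same size. Hence, for a target ratio $p$, the withheld set $M_k(p)$ consists of the first $\min(pL,|J_k|)$ selections, up to $O(1)$ layers. The kept coverage is $\gamma_k=1-\sum_{l\in M_k(p)}IS_k(l)$.

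## IV. The Law of the Masks

### A. Overview and Assumptions

We first reduce the masks to comparisons between neighbors. We then find the law of those comparisons and count the selected layers.

**Assumption 1 (Initialization).** All weights are independent $\mathcal N(0,2/n)$ variables.

**Assumption 2 (Data).** The numbers $d,C,N,K$ are fixed, and the $x_i$ are fixed distinct unit vectors. The residuals are nonzero and may depend on the weights in any way.

**Assumption 3 (Scaling).** As $n\to\infty$, we have $L\to\infty$, $L/n\to0$ and $\sqrt n/L\to\lambda\in[0,\infty]$.

These assumptions are in force in every statement below, and targets are fixed numbers. Because the residuals are arbitrary, the results also cover each round of training of the model linearized at initialization.

### B. Comparisons Between Adjacent Layers

Let $\varepsilon_{k,l}=1$ if client $k$ scans layer $l$ before layer $l+1$, and $0$ otherwise. Within the interior layers, let $R^-_k(l)$ be the length of the initial run of ones in $\varepsilon_{k,l-1},\varepsilon_{k,l-2},\dots$. Let $R^+_k(l)$ be the length of the initial run of zeros in $\varepsilon_{k,l},\varepsilon_{k,l+1},\dots$.

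**Lemma 1 (Parity Rule).** *An interior layer $l$ lies in $J_k$ if and only if $R_k^-(l)$ and $R_k^+(l)$ are both even.*

*Proof.* We show that $l$ is blocked from the left exactly when $R^-_k(l)$ is odd. If the run is empty, no left neighbor is scanned before $l$. Otherwise $l-1$ precedes $l$, so $l-1$ is selected exactly when it is not blocked from the left. Its run is shorter by one, and induction applies. The right side is symmetric. □

For $t\in[0,1]$, define the $NC\times NC$ matrix $Q(t)$ and the profile $F_k(t)$ by

$$Q(t)^{aa'}=\mathbf 1_{c=c'}\big(\mathbf 1_{i=j}+t^3\mathbf 1_{i\ne j}\big),\qquad F_k(t)=r_k^\top Q(t)r_k=1+(\kappa_k-1)t^3 .$$

Let $\zeta$ be standard normal. Let $\Xi$ be an independent centered symmetric Gaussian matrix with $\operatorname{Cov}(v^\top\Xi v,\,w^\top\Xi w)=\langle v,w\rangle^2$.

**Theorem 1 (Adjacent-Layer Fluctuations).**

*(a) $L^{-1}\sum_l\|\Theta_l-Q(l/L)\|\to0$ in probability.*

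*(b) On an enlarged probability space there are i.i.d. pairs $(\zeta_l,\Xi_l)$, whose common law converges to that of $(\zeta,\Xi)$, such that with $t=l/L$,*

$$\Theta_{l+1}-\Theta_l=\frac{Q'(t)}{L}+\frac{2}{\sqrt n}\,Q(t)^{1/2}(\zeta_lI-\Xi_l)\,Q(t)^{1/2}+o_P\!\Big(\frac1L+\frac1{\sqrt n}\Big).\tag{1}$$

*For each $\eta>0$, the error probabilities are uniform over $t\in[\eta,1-\eta]$.*

*Proof Sketch.* Conditioning on the forward pass fixes only a part of rank at most $N$ of each weight matrix. We show that this part changes the backward Gram matrix by $O_P(1/n)$ per layer, even when the hidden vectors are almost parallel. The forward fluctuation is a scalar because the angles between inputs tend to zero. Appendix A gives the complete proof. □

### C. Joint Law and Jamming Ratio

Suppose $\lambda<\infty$ and $0<t<1$. Let $(X_j)_{j\in\mathbb Z}$ be i.i.d. Gaussian vectors in $\mathbb R^K$ with means and covariances

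$$\mu_k(t)=\frac{\lambda}{2\sqrt2}\,\frac{F_k'(t)}{F_k(t)},\qquad \Sigma_{kk'}(t)=\frac12+\frac{\big(r_k^\top Q(t)r_{k'}\big)^2}{2F_k(t)F_{k'}(t)} .\tag{2}$$

Form the runs $R^\pm_k(0)$ from the bits $\mathbf 1\{X_{j,k}>0\}$. For a set $S$ of clients, let $\Omega_S(t)$ be the probability that both runs are even for every $k\in S$.

**Theorem 2 (Joint Law of the Masks).** *If $\lambda<\infty$, then for every nonempty set $S$ of clients,*

$$\sup_{r_1,\dots,r_K}\ \sup_{\mathcal I}\ \Big|\frac1L\#\Big\{l\in\bigcap_{k\in S}J_k:\ \frac lL\in\mathcal I\Big\}-\int_{\mathcal I}\Omega_S(t)\,dt\Big|\to0$$

*in probability. The suprema are over unit residuals and intervals $\mathcal I\subseteq[0,1]$.*

*Proof Sketch.* By Lemma 1, membership in the masks is nearly a local function of the comparisons. By (1), comparisons at different layers are asymptotically independent. A finite net makes the estimate uniform in the residuals. Appendix B-A gives the complete proof. □

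**Corollary 1 (Jamming Ratio).** *If $\lambda<\infty$, then with $\Phi$ the standard normal distribution function,*

$$\frac{|J_k|}{L}=\int_0^1\frac{dt}{2+\Phi(\mu_k(t))\,\Phi(-\mu_k(t))}+o_P(1).$$

*The integral lies in $[4/9,1/2)$. It equals $4/9$ exactly when $\lambda=0$ or $\kappa_k=1$. If $\lambda=\infty$ and $\kappa_k$ is bounded away from $1$, then $|J_k|/L\to1/2$ in probability.*

The proof is in Appendix B-B. The transition thus occurs at depth $\sqrt n$, where the scores themselves still concentrate.

### D. Layers Without Contributors

**Theorem 3 (Inverse-Square Law).** *Let $\lambda=0$, and let every client have a target above $4/9$.*

*(a) The fraction of layers uploaded by no client is at least*

$$\frac{4}{(K+2)^2}-o_P(1).$$

*(b) Suppose that the batches are disjoint and that $\langle m_k,m_{k'}\rangle\to0$ in probability for $k\ne k'$, as holds for balanced clients. Then the fraction of layers withheld by exactly $j$ clients converges in probability to*

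$$\frac{4(j+1)}{(K+1)(K+2)}\sum_{i=j+2}^{K+2}\frac1i,\qquad 0\le j\le K.\tag{3}$$

*In particular, the bound in (a) is attained. The layers uploaded by nobody then carry a fraction $4/(K+2)^2+o_P(1)$ of every client's gradient energy.*

*Proof Sketch.* All correlations in (2) are at least $1/2$. The parity rule is monotone in each comparison, so Slepian's inequality reduces the problem to correlation exactly $1/2$. There the clients are independent given the forward noise, and the conditional probability of an even run has density $2x$ on $[0,1]$. Appendix B-C gives the complete proof. □

### E. Smaller Targets and Staggered Masks

For $u\in[0,1]$, let $\mathcal I_k(u)$ be $[0,u]$ if $\kappa_k\ge1$ and $[1-u,1]$ otherwise. This is where $F_k$ is smallest. Define the limiting pruned-mass curve

$$S_k(u)=\frac{4}{\kappa_k+3}\int_{\mathcal I_k(u)}F_k(t)\,dt .$$

**Corollary 2 (Targets Below the Jam).** *Let $\lambda=0$ and $0<p\le4/9$, and let each $\kappa_k$ be bounded away from $1$. Up to $o_P(L)$ layers, $M_k(p)$ is the part of $J_k$ with $l/L\in\mathcal I_k(9p/4)$, and*

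$$1-\gamma_k=\tfrac49\,S_k(9p/4)+o_P(1).$$

*If all clients use target $p$ and all $\kappa_k$ lie on the same side of $1$, a fraction of at least $9p/(K+2)^2-o_P(1)$ of the layers has no contributor.*

In the *staggered rule*, client $k$ withholds its $pL+O(1)$ lowest-scoring interior layers among those with $l\equiv k\pmod 2$. Like the greedy rule, it needs one sort.

**Proposition 1 (Optimality of Staggering).** *Let $0<p\le1/2$, with $\lambda$ arbitrary. The staggered rule withholds no adjacent layers, and for $K\ge2$ every layer has a contributor. It loses a fraction $\frac12S_k(2p)+o_P(1)$ of the gradient energy. Every non-adjacent mask of $pL+O(1)$ layers loses at least $\frac12S_k(2p)-o_P(1)$.*

Both statements are proved in Appendix C.

## V. Performance Evaluation

This section evaluates the limiting formulas. We ran no experiments and prove no convergence rates.

**Overlap.** Table I compares Theorem 3 with independent masks of the same density. It includes the client counts $5$ and $50$ used in [1].

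TABLE I. LIMITING FRACTION OF LAYERS WITHOUT A CONTRIBUTOR ($\sqrt n\ll L\ll n$)

| $K$ | Greedy, target $1/2$ (sharp lower bound) | Independent, density $4/9$ | Staggered |
|---|---|---|---|
| 2 | 0.250 | 0.198 | 0 |
| 5 | 0.082 | 0.017 | 0 |
| 10 | 0.028 | $3.0\times10^{-4}$ | 0 |
| 50 | 0.0015 | $2.5\times10^{-18}$ | 0 |

**Label skew.** Under Assumption 1 the outputs are $O_P(n^{-1/2})$. For softmax cross-entropy with $C\ge2$, a class-balanced batch therefore has $\kappa_k\to0$, and a single-class batch of size $B$ has $\kappa_k\to B$. In the setting of Corollary 2, the first client withholds late layers, while the second withholds early ones if $B\ge2$.

## VI. Conclusion

At initialization, and for $\sqrt n\ll L\ll n$, greedy non-adjacent pruning of a fully connected ReLU network jams at $4/9$. Half of the noise that orders adjacent layers is common to all clients. As a result, the fraction of layers that jammed clients all withhold decays no faster than $4/(K+2)^2$. Staggering the masks removes both effects. Our results do not cover later rounds of nonlinear training, residual or normalized architectures, or test accuracy.

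## Appendix A: Proof of Theorem 1

Let $u_l^i=h_l^i/\|h_l^i\|$, taken to be the first basis vector if $h_l^i=0$. Some hidden vector vanishes with probability at most $NL2^{-n}\to0$. Let $\theta_l^{ij}$ be the angle between $u_l^i$ and $u_l^j$, and let $P_l$ be the projection onto the span of $u_l^1,\dots,u_l^N$. Put

$$H_l^{ij}=\langle h_l^i,h_l^j\rangle,\qquad \Delta_l^{aa'}=\langle\delta_l^a,\delta_l^{a'}\rangle,\qquad \nu_l^{ij}=\tfrac2n\operatorname{tr}(D_l^iD_l^j),\qquad \Pi_l^{ij}=\prod_{m=l}^{L-1}\nu_m^{ij}.$$

### A. The Forward Pass

**Lemma 2.** *Fix $\eta>0$ and $i\neq j$. The maxima over $\eta L\le l<L$ of*

$$\big|\|h_l^i\|-1\big|,\qquad |l\theta_l^{ij}-3\pi|,\qquad |\Pi_l^{ii}-1|,\qquad |\Pi_l^{ij}-(l/L)^3|$$

*tend to zero in probability.*

*Proof.* *Norms.* The variable $\|h_l^i\|^2$ is a product of i.i.d. factors with mean $1$ and second moment $1+5/n$. Since $(1+5/n)^L\to1$, Doob's inequality gives the claim.

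*Angles.* Define $\varphi$ by $\cos\varphi(\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. On $(0,\pi]$ we have $0<\varphi(\theta)<\theta$ and $\varphi\le\pi/2$. Also $\varphi(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Hence $\psi(\theta)=1/\varphi(\theta)-1/\theta$ extends to a positive continuous function on $[0,\pi]$, with $\psi(0)=1/(3\pi)$.

Take unit vectors $u,u'$ at angle $\theta>0$ and a fresh layer $W$. Let $Y=\sigma(Wu)$ and $Y'=\sigma(Wu')$, so that $\mathbb E\langle Y,Y'\rangle=\cos\varphi(\theta)$ [10]. With $w=2-2\cos\varphi(\theta)\asymp\|u-u'\|^2$, put

$$V=\Big(\|Y\|^2,\ \|Y'\|^2,\ \frac{\|Y-Y'\|^2}{w},\ \frac{\|Y\|^2-\|Y'\|^2}{\sqrt w}\Big).$$

This is an average of $n$ i.i.d. vectors with mean $\bar V=(1,1,1,0)$. Since $\sigma$ is 1-Lipschitz, their subexponential norms are bounded uniformly in $\theta$. The angle $\theta'$ between $Y$ and $Y'$ satisfies

$$\frac{\sin^2(\theta'/2)}{\sin^2(\varphi(\theta)/2)}=\frac{V_3-V_4^2/(\sqrt{V_1}+\sqrt{V_2})^2}{\sqrt{V_1V_2}} .$$

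Thus, on a small fixed ball around $\bar V$, the quantity $\log(\theta'/\varphi(\theta))$ is a function of $V$ that vanishes at $\bar V$. Its first two derivatives are bounded uniformly in $\theta$. By Bernstein's inequality, $V$ leaves the ball with probability exponentially small in $n$. By Taylor's formula, the logarithm restricted to the ball has mean $O(1/n)$ and second moment $O(1/n)$.

Let $T_l=\sum_{m\le l}\log(\theta_m/\varphi(\theta_{m-1}))$, omitting all terms from the first exit from the ball onward. Doob's inequality gives $\max_l|T_l|=O_P(\sqrt{L/n})$. With probability tending to one there is no exit, and then

$$\frac{e^{T_l}}{\theta_l}=\frac1{\theta_0}+\sum_{m<l}e^{T_m}\psi(\theta_m).$$

Since $\psi$ is bounded below, this first gives $\max_l l\theta_l=O_P(1)$. Substituting back gives $l\theta_l\to3\pi$ uniformly for $l\ge\eta L$.

*Products.* Let $m\ge2$, and allow $i=j$. Given earlier nonvanishing layers, $n\nu_m^{ij}/2$ is binomial with parameters $n$ and $(\pi-\theta^{ij}_{m-1})/(2\pi)$, where $\theta^{ij}_{m-1}\le\pi/2$. So $\nu_m^{ij}/(1-\theta^{ij}_{m-1}/\pi)$ has conditional mean $1$ and conditional variance at most $4/n$. By Doob's inequality, the partial products of these ratios tend to $1$ uniformly. Finally, for $i\neq j$, the angle estimate gives $\prod_{m=l}^{L-1}(1-\theta^{ij}_{m-1}/\pi)=(l/L)^3+o_P(1)$ uniformly. □

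### B. The Backward Pass

**Lemma 3.** *For all $a$ and $l$,*

$$\mathbb E\big[\|\delta_l^a\|^2\mid W_1,\dots,W_{l-1}\big]\le1+\tfrac{2(L-l)}n .$$

*Moreover, $\mathbb E\|P_lW_{l+1}^\top\delta_{l+1}^a\|^2=O(1/n)$ uniformly in $l<L$.*

*Proof.* Condition on $W_1,\dots,W_l$, and write $u=u_l^i$, $W=W_{l+1}$ and $\delta=\delta_{l+1}^a$. Split

$$W^\top\delta=\langle u,W^\top\delta\rangle\,u+(I-uu^\top)W^\top\delta .$$

If $h_l^i\neq0$, the first coefficient equals $f_c(x_i)/\|h_l^i\|$, whose conditional second moment is $2/n$. If $h_l^i=0$, then $\delta$ is zero or a fixed basis vector, and the second moment is at most $2/n$.

The vector $\delta$ depends on $W$ only through $Wu$. Given $\delta$, the second term is therefore centered Gaussian with covariance $\frac2n\|\delta\|^2(I-uu^\top)$.

Now apply $D_l^i$, which either fixes $u$ or is zero. We get

$$\mathbb E\big[\|\delta_l^a\|^2\mid W_1,\dots,W_l\big]\le\tfrac2n+\tfrac2n\operatorname{tr}(D_l^i)\,\mathbb E\big[\|\delta\|^2\mid W_1,\dots,W_l\big].$$

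Given the layers before $l$, the trace has mean at most $n/2$. Backward induction proves the first bound. Applying $P_l$, of rank at most $N$, to the same splitting proves the second. □

Let $W_l'$ be independent copies of the weights, and put

$$\widetilde W_l=W_l(I-P_{l-1})+W_l'P_{l-1}.$$

Let $\mathcal F$ be generated by all the matrices $W_lP_{l-1}$. It determines the forward pass. Given the earlier layers, $\widetilde W_l$ has the law of $W_l$ and is independent of $W_lP_{l-1}$, whose law depends only on $P_{l-1}$. Hence the $\widetilde W_l$ are independent of each other and of $\mathcal F$.

Let $\mathcal G_l$ be generated by $\mathcal F$ and $\widetilde W_{l+1},\dots,\widetilde W_L$. Then $\delta_l^a$ is $\mathcal G_l$-measurable. Write

$$W_{l+1}^\top\delta_{l+1}^a=v^a+e^a,\qquad v^a=\widetilde W_{l+1}^\top\delta^a_{l+1},\qquad e^a=P_lW_{l+1}^\top\delta^a_{l+1}-P_lv^a .$$

Given $\mathcal G_{l+1}$, the rows $(v^a_\alpha)_a$, for $1\le\alpha\le n$, are i.i.d. $\mathcal N(0,\frac2n\Delta_{l+1})$. With $D=D_l^iD_l^j$, expanding the inner product gives

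$$\Delta_l^{aa'}=\nu_l^{ij}\Delta_{l+1}^{aa'}+\xi_l^{aa'}+\Gamma_l^{aa'},\tag{4}$$

where

$$\xi_l^{aa'}=\sum_\alpha D_{\alpha\alpha}\Big(v_\alpha^av_\alpha^{a'}-\tfrac2n\Delta^{aa'}_{l+1}\Big),$$

$$\Gamma_l^{aa'}=\langle P_lDv^a,e^{a'}\rangle+\langle e^a,P_lDv^{a'}\rangle+\langle De^a,e^{a'}\rangle .$$

By Lemma 3 and the rank bound, $e^a$ and $P_lDv^a$ have mean squared norm $O(1/n)$. Hence $\mathbb E|\Gamma_l^{aa'}|=O(1/n)$. Given $\mathcal G_{l+1}$, the variable $\xi_l^{aa'}$ is centered, with variance at most $8\Delta_{l+1}^{aa}\Delta_{l+1}^{a'a'}/n$.

*Proof of Theorem 1(a).* Work on the $\mathcal F$-measurable event that all $\Pi_l^{ij}$ with $l\ge\eta L$ lie in $[\eta^3/2,2]$. Its probability tends to one. Iterating (4) gives

$$\frac{\Delta_l^{aa'}}{\Pi_l^{ij}}=\mathbf 1_{c=c'}+\sum_{m=l}^{L-1}\frac{\xi_m^{aa'}+\Gamma_m^{aa'}}{\Pi_m^{ij}} .$$

The $\Gamma$ terms have total absolute value $O_P(L/n)$. Multiply each $\xi_m$ by the indicator that $\max_a\Delta_{m+1}^{aa}\le4$. The resulting sums form a martingale as $l$ decreases, with maximum $O_P(\sqrt{L/n})$.

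When both errors are at most $1/2$, backward induction gives $\Delta_l^{aa}\le4$, so all the indicators equal one. Lemma 2 now yields

$$\max_{l\ge\eta L}\|\Delta_l-Q(l/L)\|\to0\quad\text{in probability}.\tag{5}$$

The same holds for $\Theta_l$, because $H^{ij}_{l-1}\to1$ uniformly. By Lemma 3, $\mathbb E\operatorname{tr}\Theta_l=O(1)$, so the layers below $\eta L$ contribute $O(\eta)$ in expectation to the average. Let $\eta\to0$. □

### C. The Increment

*Proof of Theorem 1(b).* By (4),

$$\Theta_{l+1}^{aa'}-\Theta_l^{aa'}=\big(H_l^{ij}-\nu_l^{ij}H_{l-1}^{ij}\big)\Delta_{l+1}^{aa'}-H_{l-1}^{ij}\big(\xi_l^{aa'}+\Gamma_l^{aa'}\big).\tag{6}$$

*The noise variables.* Let $g_l^i=\sqrt{n/2}\,W_lu_{l-1}^i$. For $l\le L-2$ and $n\ge NC$, write the matrix with columns $\delta^a_{l+1}$ as $O\Delta_{l+1}^{1/2}$, where $O$ is $\mathcal G_{l+1}$-measurable and has orthonormal columns. Let $y_{l,\alpha}$ be the rows of $y_l=\sqrt{n/2}\,\widetilde W_{l+1}^\top O$.

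The vectors $g_l^1$ are i.i.d. standard Gaussian and $\mathcal F$-measurable. The matrix $y_l$ is standard Gaussian given $\mathcal G_{l+1}$ and is $\mathcal G_l$-measurable. So the $y_l$ are i.i.d. and independent of $\mathcal F$. It follows that

$$\zeta_l=\frac1{\sqrt n}\sum_\alpha\mathbf 1\{g^1_{l,\alpha}>0\}\big((g^1_{l,\alpha})^2-1\big),\qquad \Xi_l=\frac1{\sqrt n}\sum_\alpha\mathbf 1\{g^1_{l,\alpha}>0\}\big(y_{l,\alpha}y_{l,\alpha}^\top-I\big)$$

form i.i.d. pairs. The two components are uncorrelated and have the covariances of $\zeta$ and $\Xi$. The central limit theorem gives their joint convergence.

*The forward term.* With $\theta=\theta_{l-1}^{ij}$,

$$H_l^{ij}-\nu_l^{ij}H_{l-1}^{ij}=\|h^i_{l-1}\|\,\|h^j_{l-1}\|\;\frac2n\sum_\alpha\mathbf 1\{g^i_{l,\alpha}>0,\ g^j_{l,\alpha}>0\}\big(g^i_{l,\alpha}g^j_{l,\alpha}-\cos\theta\big).$$

Given the earlier layers, the summands are i.i.d. with mean $\sin\theta/(2\pi)$. As the angles tend to zero, each summand approaches the corresponding summand of $\zeta_l$ in mean square. Chebyshev's inequality and Lemma 2 give

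$$H_l^{ij}-\nu_l^{ij}H_{l-1}^{ij}=\frac{3\cdot\mathbf 1_{i\ne j}}{tL}+\frac{2\zeta_l}{\sqrt n}+o_P\Big(\frac1L+\frac1{\sqrt n}\Big).$$

*The backward term.* The conditional expected number of entries where $D_l^iD_l^j$ differs from $D_l^1$ is at most $n(\theta_{l-1}^{1i}+\theta_{l-1}^{1j})/\pi$. So there are $o_P(n)$ such entries. Replacing $D$ by $D_l^1$ therefore changes $\xi_l$ by a centered sum whose variance given $\mathcal G_{l+1}$ is $o_P(1/n)$. Hence

$$\xi_l=\frac2{\sqrt n}\,\Delta_{l+1}^{1/2}\,\Xi_l\,\Delta_{l+1}^{1/2}+o_P(n^{-1/2}).$$

Substitute both expansions in (6). Then use (5), the bound $\Gamma_l=O_P(1/n)$, and the identity $3\cdot\mathbf 1_{i\ne j}\,Q(t)^{aa'}/t=Q'(t)^{aa'}$. This gives (1). Every estimate is uniform over $t\in[\eta,1-\eta]$. □

## Appendix B: Proofs for Complete Scans

### A. Proof of Theorem 2

Fix $\eta>0$, an integer $R$, and $\varrho>0$. We may restrict attention to $t=l/L\in[\eta,1-\eta]$ at a cost of $O(\eta)$. There $F_k(t)\ge\eta$ for every unit residual. Put

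$$Z_l=\sqrt n\,(\Theta_{l+1}-\Theta_l),\qquad Z_l^\circ=\lambda Q'(t)+2Q(t)^{1/2}(\zeta_lI-\Xi_l)Q(t)^{1/2}.$$

The $Z_l^\circ$ are independent. By (1) and Markov's inequality, $\|Z_l-Z_l^\circ\|\le\varrho$ for all but $o_P(L)$ layers. For fixed residuals, the vector with entries $r_k^\top Z_l^\circ r_k/(2\sqrt2F_k(t))$ has the Gaussian limit (2) whenever $l/L\to t$.

*Truncation.* For any array of bits, let $\chi_l$ indicate that all runs at $l$ of clients in $S$ are even and shorter than $R$. Let $\chi'_l$ indicate that one of these runs has length at least $R$. Both depend on $2R$ consecutive positions. For the true bits, Lemma 1 gives

$$\chi_l\le\mathbf 1\{l\in\textstyle\bigcap_{k\in S}J_k\}\le\chi_l+\chi_l' .$$

In the Gaussian model, $\mathbb E\chi'_l\le2Kq_*^R$. Here $q_*<1$ is the supremum of $\Phi(|\mu_k(t)|)$ over the admitted depths and all unit residuals. Gaussian sign probabilities with unit variances are continuous in the means and covariances. The truncation therefore also shows that $\Omega_S$ is uniformly continuous in these parameters, and hence in $t$ and the residuals.

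*Fixed residuals.* Use the bits $\mathbf 1\{r_k^\top Z_l^\circ r_k>0\}$. Then the $\chi_l$ and $\chi_l'$ are $2R$-dependent, so their sums over a fixed interval are within $o_P(L)$ of their means. The individual means approach the Gaussian values uniformly in $l$, by compactness of the range of $t$.

*All residuals.* Take a finite $\varrho$-net of the unit sphere. Let $r$ be within $\varrho$ of a net point $r^\circ$, and suppose $\|Z_l-Z^\circ_l\|\le\varrho$. Then $r^\top Z_lr$ and $r^{\circ\top}Z_l^\circ r^\circ$ have the same strict sign unless

$$|r^{\circ\top}Z_l^\circ r^\circ|\le\varrho\,(1+2\|Z_l^\circ\|).$$

For each net point, these events are independent over $l$. The limiting variance of $r^{\circ\top}Z_l^\circ r^\circ$ is at least $8\eta^2$. So their probabilities are at most $\omega(\varrho)+o(1)$, where $\omega(\varrho)\to0$ as $\varrho\to0$ and $\omega$ does not depend on the net point.

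By Chebyshev's inequality and a union bound over the net, the following holds for all residuals at once. The true bits differ from the bits of the nearest net points in at most $K\omega(\varrho)L+o_P(L)$ places. Each such bit affects at most $2R$ positions of $\chi$ and $\chi'$.

The total error is therefore $O(\eta+Kq_*^R+KR\,\omega(\varrho))+o_P(1)$, plus the modulus of continuity of $\Omega_S$ at scale $\varrho$. Let $\varrho\to0$, then $R\to\infty$, then $\eta\to0$. A finite grid of endpoints gives uniformity over intervals. □

### B. Proof of Corollary 1

For one client, the Gaussian bits are i.i.d. with success probability $q=\Phi(\mu_k(t))$. The two runs are independent. They are even with probabilities $1/(1+q)$ and $1/(2-q)$, whose product is $1/(2+q(1-q))$. This lies in $[4/9,1/2)$ and equals $4/9$ only at $q=1/2$. Theorem 2 gives the claims for $\lambda<\infty$.

If $\lambda=\infty$, then (1) reads $L(\Theta_{l+1}-\Theta_l)=Q'(t)+o_P(1)$, and $r_k^\top Q'(t)r_k=3(\kappa_k-1)t^2$. So all but $o_P(L)$ of the bits are equal, and the layers split into $o_P(L)$ monotone stretches. By Lemma 1, membership in $J_k$ alternates inside each stretch. □

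### C. Proof of Theorem 3

By Corollary 1, each mask agrees with $J_k$ up to $O(1)$ layers, with probability tending to one. The Gaussian vectors (2) are now centered, with unit variances and correlations at least $1/2$. The left and right runs are independent and have the same joint law. Hence $\Omega_{[K]}(t)=\beta(t)^2$, where $\beta(t)$ is the probability that all $K$ left runs are even.

*Reduction to correlation $1/2$.* Number the bits of client $k$ leftward as $b_{k,1},b_{k,2},\dots$. The indicator of an even run is

$$1-b_{k,1}\big(1-b_{k,2}(1-b_{k,3}(\cdots))\big).$$

Set $b_{k,R+1}=0$ for all $k$. This changes $\beta(t)$ by at most $K2^{-R}$.

Fix all bits except those at position $j$. Each client's indicator is then constant, or else equals $b_{k,j}$ for even $j$ and $1-b_{k,j}$ for odd $j$. Their product is either zero or the indicator that some set of coordinates of one Gaussian vector is all positive, or all negative.

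Slepian's inequality [18] states that, for a centered Gaussian vector with fixed variances, the probability that all coordinates are negative is nondecreasing in the correlations. By symmetry, the same holds for positive coordinates. We can thus replace the vectors, one position at a time, by vectors with all correlations equal to $1/2$, without increasing the probability. Let $R\to\infty$.

*The case of correlation $1/2$.* At each position, write the coordinates as $(\zeta-\zeta^{(k)})/\sqrt2$, with independent standard normal variables. Given $\zeta$, the $K$ bits are independent with success probability $U=\Phi(\zeta)$, which is uniform on $[0,1]$.

Given the variables $U$ at all positions, the clients are independent. Each has an even left run with the same conditional probability $A$. Conditioning on the first bit gives

$$A=1-UA',$$

where $A'$ has the law of $A$ and is independent of $U$. Therefore

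$$\mathbb EA^m=\sum_{j=0}^m(-1)^j\binom mj\frac{\mathbb EA^j}{j+1}.$$

For $m\ge1$, the coefficient of $\mathbb EA^m$ on the right is not $1$. So the identity determines all moments of $A$, and thus its law on $[0,1]$. The density $2x$ is a solution, because $UA'$ then has density $2(1-x)$. Hence $\mathbb EA^K=2/(K+2)$, and

$$\Omega_{[K]}(t)\ge\frac4{(K+2)^2}\qquad(0<t<1).\tag{7}$$

Theorem 2 now proves (a).

*Equality.* For disjoint batches, $r_k^\top Q(t)r_{k'}=t^3\langle m_k,m_{k'}\rangle$ when $k\ne k'$. Under the hypothesis of (b), all correlations tend to $1/2$ for every $t<1$. By the continuity shown in Appendix B-A, the model with correlation $1/2$ gives the limit.

In that model, the clients withhold a layer conditionally independently, with probability $AB$. Here $B$ is the independent copy of $A$ given by the right runs. The product $AB$ has density $4x\log(1/x)$. By Theorem 2 and inclusion–exclusion, the fraction of layers withheld by exactly $j$ clients tends to

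$$4\binom Kj\int_0^1x^{j+1}(1-x)^{K-j}\log\frac1x\,dx .$$

Differentiating the beta integral in its first parameter gives (3).

Finally, the layers without a contributor have the same limiting density $4/(K+2)^2$ in every interval. Approximating $F_k$ by step functions and using Theorem 1(a) gives the claim about energy. □

## Appendix C: Proofs for General Targets

We have $\int_0^1F_k=(\kappa_k+3)/4$. Theorem 1(a) therefore gives, uniformly over all sets $M$ of layers,

$$\sum_{l\in M}IS_k(l)=\frac{4}{(\kappa_k+3)L}\sum_{l\in M}F_k(l/L)+o_P(1).\tag{8}$$

*Proof of Corollary 2.* For each $\varrho>0$, all but $o_P(L)$ layers satisfy $|E_k(l)-F_k(l/L)|\le\varrho$. The profile $F_k$ is monotone, and $\kappa_k$ is bounded away from $1$. So the length of $\{t:|F_k(t)-y|\le2\varrho\}$ tends to zero with $\varrho$, uniformly in $y$ and $\kappa_k$.

It follows that the first $uL$ layers scanned are those with $l/L\in\mathcal I_k(u)$, up to $o_P(L)$ exceptions. By Theorem 2, they contain $4uL/9+o_P(L)$ members of $J_k$. The scan therefore stops at $u=9p/4+o_P(1)$.

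Since $J_k$ has limiting density $4/9$ in every interval, (8) gives the coverage formula. If all $\kappa_k$ lie on the same side of $1$, the intervals $\mathcal I_k(9p/4)$ coincide. Integrating (7) over this common interval gives $9p/(K+2)^2$. □

*Proof of Proposition 1.* Layers of equal parity are not adjacent, and every layer is uploaded by the clients of the other parity.

Let $M$ be any non-adjacent mask of $pL+O(1)$ layers, and let $y$ be the maximum of $F_k$ on $\mathcal I_k(2p)$. The pairs $\{l,l+1\}$ with $l\in M$ are disjoint, and $F_k$ is Lipschitz. Hence

$$\sum_{l\in M}F_k(l/L)\ \ge\ y|M|-\frac12\sum_{l=1}^L\big(y-F_k(l/L)\big)_+-O(1)\ =\ \frac L2\int_{\mathcal I_k(2p)}F_k-O(1).$$

With (8), this is the lower bound. The layers of one parity in $\mathcal I_k(2p)$ attain it. The staggered rule selects the lowest scores of that parity, so it attains the bound as well. □
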